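\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\eq}{\triangleq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cas}{cas}

\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\newcommand{\apppart}[2]{\section*{Appendix #1: #2}
 \setcounter{equation}{0}\setcounter{lem}{0}
 \renewcommand{\theequation}{#1\arabic{equation}}
 \renewcommand{\thelem}{#1\arabic{lem}}}

\begin{document}

\title{\textbf{Asymptotically Efficient Identification of Finite Impulse Response Systems of Any Sublinear Order with Unknown Noise Distribution}}
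\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite impulse response models are often fitted with many coefficients and with no knowledge of the noise distribution. The efficiency theorems of Liu and Mu for kernel-based likelihood estimators concern a fixed order and a smooth noise density that is bounded away from zero on its support. We remove both restrictions. We construct a coordinatewise estimated maximum likelihood estimator (ceMLE) that attains the Cram\'er--Rao lower bound for every linear functional of the impulse response whenever the order $p$ and the sample size $n$ satisfy $p/n\to0$. Its total squared error has the corresponding sharp constant. The result is uniform over systems of bounded gain and needs only four moments of the independent and identically distributed input. The noise distribution is arbitrary, and when its Fisher information is infinite the estimator converges faster than the usual rate. We also prove that the condition $p/n\to0$ is necessary. If it fails and the Fisher information is finite, then no estimator attains the bound uniformly, even for one coefficient and even with the noise distribution known.
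\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}}Linear system identification; Adaptive estimation; Growing model order; Asymptotic efficiency; Kernel density estimation.\par}

\section{Introduction}

Finite impulse response (FIR) models are a standard description of stable linear systems \cite{Ljung1999}. They tend to be long, because impulse responses can decay slowly and the true order is seldom known. The noise distribution is seldom known either. This paper determines how large the order $p$ can be, relative to the sample size $n$, if the Cram\'er--Rao lower bound (CRLB) is to be attained without knowing that distribution.

For FIR models of growing order, the available theory centers on least squares (LS). Its asymptotic variance was studied in \cite{LjungYuan1985}, and near-optimal finite-sample bounds hold for sub-Gaussian inputs once $n$ exceeds a multiple of $p\log p$ \cite{Djehiche2021}. The accuracy of LS is governed by the noise variance, which is larger than the inverse Fisher information unless the noise is Gaussian.

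M-estimators can do better if their loss is matched to the noise. For a given loss, asymptotic normality of linear functionals was proved for $p^3/n\to0$ in \cite{Huber1973} and for $(p\log n)^{3/2}/n\to0$ in \cite{Portnoy1985}; see also \cite{Mammen1989}. When $p$ is proportional to $n$, single coordinates can remain asymptotically normal, but the classical variance formula fails \cite{ElKaroui2013,Donoho2016,Lei2018}. These results do not learn the loss from the data.

Adaptive estimators do learn it. For a fixed number of parameters, they attain the CRLB under finite Fisher information in location, regression and time series models \cite{Stone1975,Bickel1982,Koul1983,Schick1986,Kreiss1987}. Symmetric noise with infinite information is covered in \cite{Stone1975,Koul1983}. More recently, \cite{Feng2026} learns the best convex loss. Finite-sample rates in growing dimension, optimal up to logarithmic factors, are obtained in \cite{Compton2026} for independent and identically distributed (i.i.d.) sub-Gaussian regressors and mixtures of symmetric log-concave noise densities.

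The closest work is that of Liu and Mu \cite{LiuMu2026}. Following \cite{Yuan2007,Yao2013}, they insert a kernel density estimator (KDE) of the residuals into the likelihood, and give efficiency theorems for the resulting estimated maximum likelihood estimator (eMLE) and its profiled and one-step versions. They assume a fixed order, six moments of the input, a $\sqrt n$-consistent initial estimator for the eMLE, and a smooth noise density with a positive lower bound on its support.

None of these results gives an estimator that attains the CRLB for an FIR system of growing order with unknown noise distribution. There are three obstacles to covering all $p=o(n)$. First, an initial estimator has error of order $\sqrt{p/n}$, which may vanish arbitrarily slowly, whereas the usual expansion needs its square to be $o(n^{-1/2})$. Second, each input enters $p$ regressors, so the record contains only about $n/p$ independent blocks. Third, the bounds of \cite{Djehiche2021} on the Gram matrix require light tails and lose a factor $\log p$.

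We overcome these obstacles by maximizing an estimated likelihood in each coordinate separately, starting from an initial estimator whose error is controlled frequency by frequency. Our contributions are as follows.
\begin{enumerate}[(i)]
\item We construct an estimator that is asymptotically efficient for every linear functional, for every sequence of orders $p=o(n)$ and for every noise distribution. We also find the limit of its normalized squared error (Theorem \ref{thm1}).
\item We prove a finite-sample lower bound showing that $p$ unknown coefficients cost at least a fixed multiple of $p-1$ observations (Theorem \ref{thm2}). Over systems of bounded gain, the CRLB is therefore attainable if and only if $p/n\to0$ (Corollary \ref{cor1}).
\item We derive confidence intervals, and extend the result to unknown orders, to infinite impulse responses and to inputs shaped by a known filter.
\end{enumerate}
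For fixed $p$, the existence of an efficient estimator is essentially classical. What is new here is the full range of growing orders, together with the converse.

Section \ref{sec:2} sets up the model. Section \ref{sec:3} defines the estimator and states the theorems, Section \ref{sec:4} treats its use, and Section \ref{sec:5} concludes. The theorems are proved in the Appendix.

\textbf{Notation.} The Euclidean norm is $\|\cdot\|$, the supremum norm of a function is $\|\cdot\|_\infty$, and $\|Y\|_r\eq(\E|Y|^r)^{1/r}$ for a random variable $Y$. We write $e_j$ for the $j$-th standard basis vector, $\one_{\mathcal E}$ for the indicator of an event, $*$ for convolution and $\ii$ for the imaginary unit. A vector in $\R^p$ is identified with a sequence on $\mathbb Z$ that vanishes outside $\{1,\ldots,p\}$. The frequency response of a finitely supported sequence $d$ is $G_d(\omega)\eq\sum_jd_je^{-\ii j\omega}$, and its gain is $\|G_d\|_\infty$. The symbols $o_p$, $\xrightarrow{p}$ and $\xrightarrow{d}$ have their usual probabilistic meaning, and $1/\infty=0$.

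\section{Preliminaries}\label{sec:2}

\subsection{Finite impulse response systems of growing order}

We observe $\{u_k,y_k\}_{k=1}^n$ from the system
\begin{equation}\label{fir}
y_k=x_k^T\beta_0+\varepsilon_k,\qquad x_k=[u_{k-1},\ldots,u_{k-p}]^T,\qquad \beta_0=[g_1^0,\ldots,g_p^0]^T.
\end{equation}
The order $p$ and the parameter $\beta_0$ may depend on $n$. The distributions of the input and of the noise are unknown and do not depend on $n$.

\begin{assum}\label{asp1}
The inputs $u_k$, $k\in\mathbb Z$, are i.i.d.\ with $\E u_k=0$, $\E u_k^2=\sigma_u^2>0$ and $\kappa_u\eq\E u_k^4/\sigma_u^4<\infty$.
\end{assum}

\begin{assum}\label{asp2}
The $\varepsilon_k$ are i.i.d.\ with distribution function $F$, and are independent of the inputs.
\end{assum}

No condition is placed on $F$. It may be asymmetric, have no moments, or have no density. The systems of order $p$ and gain at most $R$ form the set
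\[
\Theta_p(R)\eq\{\beta\in\R^p:\|G_\beta\|_\infty\le R\}.
\]
It contains every $\beta$ with $\sum_j|\beta_j|\le R$ and imposes no decay or sparsity.

\subsection{Fisher information and the Cram\'er--Rao lower bound}

If $F$ has a density $f_o$ that is absolutely continuous on $\R$, its Fisher information is $J\eq\int(f_o'/f_o)^2\,\dd F$. Otherwise $J\eq\infty$. Thus $J\in(0,\infty]$. Put
\[
\varphi\eq-\frac{f_o'}{Jf_o}\quad\text{if }J<\infty,\qquad \varphi\eq0\quad\text{if }J=\infty .
\]
In both cases $\int\varphi\,\dd F=0$ and $\int\varphi^2\,\dd F=1/J$. When $J<\infty$ and $F$ is known, the information matrix per observation is $\Sigma=\sigma_u^2JI_p$. The CRLB for $a^T\beta_0$ is then $\|a\|^2/(n\sigma_u^2J)$.

\subsection{Estimated maximum likelihood}

The eMLE of \cite{LiuMu2026} maximizes $\sum_k\log\widehat f_h(y_k-x_k^T\beta)$ over $\beta$, where $\widehat f_h$ is a KDE with bandwidth $h$ formed from initial residuals. The conclusion of \cite[Theorem 1]{LiuMu2026} is that, for fixed $p$, its error multiplied by $\sqrt n$ tends in distribution to $\mathcal N(0,\Sigma^{-1})$.

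We keep this principle and change the way the likelihood is maximized. We use the logistic kernel
\[
K(t)\eq\frac{e^{-t}}{(1+e^{-t})^2},\qquad K_h(t)\eq\frac1hK\Big(\frac th\Big).
\]
It is even, it satisfies $|K'|\le K$, and all its derivatives are bounded and integrable.

\section{Coordinatewise nonparametric maximum likelihood estimator}\label{sec:3}

In this section we define the estimator, state its efficiency, and show that the condition on the order cannot be weakened.

\subsection{Construction of the ceMLE}

Let $\delta\eq(p/n)^{1/4}$, $n_0\eq\lfloor n/3\rfloor$ and $m\eq n_0-4p$, and suppose that $m\ge1$. For $l=1,2,3$, the $l$-th segment consists of the times $(l-1)n_0+1,\ldots,ln_0$. Removing $2p$ times from each end leaves a set $\mathcal I_l$ of size $m$. We write
\[
\av{z_k}_l\eq\frac1m\sum_{k\in\mathcal I_l}z_k .
\]

\subsubsection{Initial estimator}

On the first segment we correlate the input with a saturated output. With $\chi(t)\eq\delta^{-1}\tanh(\delta t)$, define
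\begin{equation}\label{pilot}
\widetilde g_j\eq\frac{\av{u_{k-j}\chi(y_k)}_1-\av{u_{k-j}}_1\av{\chi(y_k)}_1}{\av{u_k^2}_1\av{\chi'(y_k)}_1},\qquad j=1,\ldots,p,
\end{equation}
and set $\widetilde g=0$ if the denominator vanishes. We clip the frequency response at level $1/h$ and return to the time domain through a trapezoidal window:
\begin{equation}\label{clip}
b_j\eq\min\Big\{1,2-\frac{|j|}p\Big\}\,\frac1{2\pi}\int_{-\pi}^{\pi}\frac{G_{\widetilde g}(\omega)e^{\ii j\omega}}{\max\{1,h|G_{\widetilde g}(\omega)|\}}\,\dd\omega,\qquad |j|<2p .
\end{equation}
The remaining $b_j$ are zero. The sequence $b$ is real and may be noncausal. It equals $\widetilde g$ when no clipping occurs. The residuals are
\[
\widehat\varepsilon_k\eq y_k-\sum_{|j|<2p}b_ju_{k-j},\qquad k\in\mathcal I_2\cup\mathcal I_3 .
\]

\subsubsection{Estimated likelihood}

On the second segment we form the KDE, a smoothed log-density and its score:
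\begin{equation}\label{kde}
\widehat f_h(t)\eq\av{K_h(t-\widehat\varepsilon_k)}_2,\qquad \widehat\ell\eq K_h*\log(\widehat f_h+h),\qquad \widehat\psi\eq-\widehat\ell\,'.
\end{equation}
Smoothing the score a second time goes back to Stone \cite{Stone1975}. The logistic kernel with an additive constant is used as in Schick \cite{Schick1987}.

\subsubsection{Coordinatewise maximization}

On the third segment, let $\bar u_j\eq\av{u_{k-j}}_3$ and $\widetilde u_{kj}\eq u_{k-j}-\bar u_j$. For $j=1,\ldots,p$, define
\begin{equation}\label{cemle}
\widehat g_j\eq\mathop{\arg\max}_{|t-b_j|\le\sqrt\delta}\widehat L_j(t),\qquad \widehat L_j(t)\eq\big\langle\widehat\ell\big(\widehat\varepsilon_k-(t-b_j)\widetilde u_{kj}\big)\big\rangle_3,
\end{equation}
taking the smallest maximizer in case of a tie. In each of these $p$ problems, all other coefficients stay at their initial values. We repeat \eqref{pilot}--\eqref{cemle} with the segments taken in the orders $(2,3,1)$ and $(3,1,2)$, in the manner of \cite{Schick1986}. The ceMLE $\widehat\beta$ is the average of the three vectors $\widehat g$.

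The reason for working coordinatewise is that $u_{k-j}$ is independent of the error caused by all other lags. Apart from the small effect of centering, the $j$-th likelihood equation is therefore unbiased, however inaccurate the other initial coefficients are. Their errors only add variance, and the clipping in \eqref{clip} lets us bound that variance in every direction.

\subsection{Statistical efficiency}

\subsubsection{Asymptotic efficiency of the ceMLE}

We need one assumption on the order and the bandwidth, and one on the gain.

\begin{assum}\label{asp3}
As $n\to\infty$, we have $p/n\to0$, $h\to0$ and $\log(1/h)=o(\log(n/p))$.
\end{assum}

\begin{assum}\label{asp4}
For all large $n$, $\beta_0\in\Theta_p(1/h)$.
\end{assum}

The choice $h=1/\log(n/p)$ satisfies Assumption \ref{asp3} whenever $p/n\to0$. Assumption \ref{asp4} holds for every sequence of systems with bounded gain, and the bound need not be known. For a fixed system it is no restriction at all.

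\begin{thm}\label{thm1}
Under Assumptions \ref{asp1}--\ref{asp4},
\begin{equation}\label{expansion}
\widehat\beta-\beta_0=\frac1{n\sigma_u^2}\sum_{k=1}^nx_k\varphi(\varepsilon_k)+\Delta_n,
\end{equation}
where $\|\Delta_n\|^2=o_p(p/n)$ and $a_n^T\Delta_n=o_p(n^{-1/2})$ for all deterministic unit vectors $a_n\in\R^p$. Moreover:
\begin{enumerate}[(i)]
\item If the deterministic matrices $A_n$ have $p$ columns and a fixed number of rows, and $A_nA_n^T\to\Omega$, then
\[
\sqrt n\,A_n(\widehat\beta-\beta_0)\xrightarrow{d}\mathcal N\Big(0,\frac{\Omega}{\sigma_u^2J}\Big).
\]
\item If $p\to\infty$, then
\[
\frac np\,\|\widehat\beta-\beta_0\|^2\xrightarrow{p}\frac1{\sigma_u^2J}.
\]
\end{enumerate}
\end{thm}

Since $\beta_0$ and $a_n$ may vary arbitrarily with $n$, the convergence is uniform over $\Theta_p(R)$ and over unit directions. For fixed $p$ and $A_n=I_p$, part (i) gives the limit $\mathcal N(0,\Sigma^{-1})$ of \cite{LiuMu2026}.

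\begin{rmk}
Assumption 2(iii) of \cite{LiuMu2026} bounds the density away from zero on its support; the authors point to trimming as a way to drop it. As stated, it excludes every distribution with $J<\infty$, because a continuous density on $\R$ takes arbitrarily small positive values on sets of positive measure. Theorem \ref{thm1} covers the Gaussian, Laplace and Student distributions directly. For the uniform distribution, and whenever $J=\infty$, it gives $a_n^T(\widehat\beta-\beta_0)=o_p(n^{-1/2})$.
\end{rmk}

\begin{rmk}
Let $p\to\infty$ and fix $\omega\in(0,\pi)$. The rows $p^{-1/2}(\cos j\omega)_j$ and $-p^{-1/2}(\sin j\omega)_j$ give $\Omega=I_2/2$. Hence $\sqrt{n/p}\,(G_{\widehat\beta}(\omega)-G_{\beta_0}(\omega))$ is asymptotically circular complex Gaussian with variance $1/(\sigma_u^2J)$. This is the high-order variance formula of \cite{LjungYuan1985}, with $1/J$ in place of the noise variance.
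\end{rmk}

\subsubsection{Necessity of the order condition}

The next bound applies to all estimators, including biased ones and ones that use $F$, $R$ and the input distribution. The loss is truncated, so the bound also constrains limit distributions.

\begin{thm}\label{thm2}
Let Assumptions \ref{asp1}--\ref{asp2} hold with $J<\infty$. For $R>0$, put
\[
c_0\eq\Big(40\kappa_u+\frac{72\pi^2}{R^2\sigma_u^2J}\Big)^{-1}.
\]
Then, for all $n,p\ge1$, all $0<M\le nR^2$ and every estimator $\check g$ of $g_1^0$,
\[
\sup_{\beta_0\in\Theta_p(R)}\E\min\{n(\check g-g_1^0)^2,M\}\ \ge\ \bigg[\sigma_u^2J\Big(1-c_0\frac{\min\{p,n\}-1}n\Big)+\frac{4\pi^2}M\bigg]^{-1}.
\]
\end{thm}

For a sequence of orders $p=p_n$, define the asymptotic minimax variance
\[
\mathcal V\eq\lim_{M\to\infty}\limsup_{n\to\infty}\ \inf_{\check\beta}\ \sup_{\beta_0\in\Theta_p(R),\ \|a\|=1}\E\min\big\{n\big(a^T(\check\beta-\beta_0)\big)^2,M\big\},
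\]
where the infimum is over all estimators.

\begin{cor}\label{cor1}
Let Assumptions \ref{asp1}--\ref{asp2} hold with $J<\infty$, and let $R>0$. If $p/n\to0$, then $\mathcal V=1/(\sigma_u^2J)$, and the ceMLE with $h=1/\log(n/p)$ attains this value. Otherwise $\mathcal V>1/(\sigma_u^2J)$.
\end{cor}

Thus, for every sequence of orders at which the CRLB can be attained with $F$ known, the ceMLE attains it with $F$ unknown.

\section{Practical issues}\label{sec:4}

This section treats computation, inference, and two departures from model \eqref{fir}.

\subsection{Computation and confidence intervals}

The ceMLE inverts no matrix. By Lemma \ref{lem:max} and the proof of Theorem \ref{thm1}, with probability tending to one all the functions $\widehat L_j$ are strictly concave on their search intervals. Bisection then finds all maximizers to accuracy $1/n$ with $O(np\log n)$ evaluations of $\widehat\psi$. The numerical error has norm at most $\sqrt p/n=o(n^{-1/2})$, so Theorem \ref{thm1} is unaffected.

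The statistic $\widehat J\eq\av{\widehat\psi'(\widehat\varepsilon_k)}_3$ is consistent for $J$ by Lemma \ref{lem:score}. Let $\widehat\sigma_u^2\eq n^{-1}\sum_{k=1}^nu_k^2$. When $J<\infty$, Theorem \ref{thm1} gives
\[
\big(n\widehat\sigma_u^2|\widehat J|\big)^{1/2}a_n^T(\widehat\beta-\beta_0)\xrightarrow{d}\mathcal N(0,1)
\]
for unit vectors $a_n$. This yields confidence intervals of asymptotically efficient length.

\subsection{Unknown order and infinite impulse responses}

The variance in Theorem \ref{thm1}(i) does not depend on $p$, so overestimating the order costs nothing to first order for a given linear functional. The single choice $p=\lfloor n/\log n\rfloor$ serves every fixed FIR system.

Now let $J<\infty$, and let the true response be a fixed summable sequence $(g_j^0)_{j\ge1}$. A shift by $t$ moves $\sqrt{f_o}$ by at most $|t|\sqrt J/2$ in $L^2(\R)$. Conditioning on the input, we see that the squared Hellinger distance between the laws of the data under the true system and under its truncation at lag $p$ is at most $\frac14n\sigma_u^2J\sum_{j>p}(g_j^0)^2$. If this tends to zero, so does the total variation distance, and parts (i) and (ii) of Theorem \ref{thm1} hold for the first $p$ coefficients. For $p=\lfloor n/\log n\rfloor$, it suffices that $\sum_j(g_j^0)^2j\log j<\infty$.

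\subsection{Filtered inputs}

Suppose that the input is obtained by passing a recorded sequence $u^\circ$, which satisfies Assumption \ref{asp1}, through a fixed, known, nonzero causal FIR filter. Let $J<\infty$, let $p/n\to0$, and let the gain of $\beta_0$ be bounded. The system from $u^\circ$ to $y$ has parameter $P\beta_0$, where $P$ is the convolution matrix of the filter and has full column rank. Let $\widehat\theta$ be the ceMLE of $P\beta_0$, and estimate $\beta_0$ by $\widehat\beta^\circ\eq(P^TP)^{-1}P^T\widehat\theta$. We have $\Gamma\eq\E x_kx_k^T=\Var(u_k^\circ)P^TP$. Applying Theorem \ref{thm1}(i) in the direction $P(P^TP)^{-1}a_n$ gives
\[
\Big(\frac{nJ}{a_n^T\Gamma^{-1}a_n}\Big)^{1/2}a_n^T(\widehat\beta^\circ-\beta_0)\xrightarrow{d}\mathcal N(0,1).
\]
Hence the CRLB for the colored input is attained as well.

\section{Conclusion}\label{sec:5}

For FIR systems of bounded gain with i.i.d.\ input and finite Fisher information, the CRLB is attainable exactly when $p/n\to0$. One estimator attains it for all noise distributions. This estimator differs from the eMLE by sample splitting and coordinatewise maximization, and we make no claim about the unmodified eMLE at growing order. The upper bounds are asymptotic, and the tuning was chosen for the proofs and has not been studied numerically. We have not determined the exact rate when $J=\infty$, or whether the restriction on the gain can be dropped.

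\section*{Appendix}

Appendix A proves the main results. It relies on the variance bounds and the expansion in Appendix B, on the analysis of the first two estimation steps in Appendix C, and on the standard facts in Appendix D.

We write $\sigma=\sigma_u$. The letter $C$ denotes constants that depend only on the distributions of the input and the noise, and
\[
U\lesssim V\quad\text{means}\quad U\le Ch^{-C}V .
\]
Bounds involving $\lesssim$ are asserted under Assumption \ref{asp3} for $n$ large, so that $h,\delta\le1$ and $m\ge n/4$. By that assumption, a nonnegative quantity that is $\lesssim\delta^c$ for some $c>0$ tends to zero. We often use $p/n=\delta^4$ and $n^{-1/2}\le\delta^2$.

\apppart{A}{Proofs of main results}

\subsection*{A.1\quad Proof of Theorem \ref{thm1}}

\textbf{1. The expansion.}
Let $\mathcal F$ be generated by the inputs and noises of the first two segments, and let $d\eq\beta_0-b$. Both $d$ and $\widehat\ell$ are $\mathcal F$-measurable. For $k\in\mathcal I_3$,
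\[
\widehat\varepsilon_k=\varepsilon_k+\sum_{|j|<2p}d_ju_{k-j},
\]
and the inputs and noise appearing here belong to the third segment, which is independent of $\mathcal F$. Put
\[
\lambda\eq\E[\widehat\psi'(\widehat\varepsilon_k)\mid\mathcal F]\quad(k\in\mathcal I_3),\qquad \widehat\psi^c\eq\widehat\psi-\int\widehat\psi\,\dd F .
\]
By Lemmas \ref{lem:pilot} and \ref{lem:score} and the Markov inequality, the hypotheses of Lemma \ref{lem:max} hold for $a=a_n$ with probability tending to one. Call a random vector negligible if it has the two properties asserted for $\Delta_n$. Lemma \ref{lem:max}, applied conditionally on $\mathcal F$, shows that
\[
\widehat g-\beta_0-(\sigma^2\lambda)^{-1}\av{x_k\widehat\psi^c(\varepsilon_k)}_3
\]
is negligible. Given $\mathcal F$, and when $\lambda>0$, the vector $\av{x_k(\widehat\psi^c/\lambda-\varphi)(\varepsilon_k)}_3$ has mean zero and covariance
\[
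\frac{\sigma^2}m\int(\widehat\psi^c/\lambda-\varphi)^2\,\dd F\cdot I_p .
\]
The integral is $o_p(1)$ by Lemma \ref{lem:score}. Hence $\widehat g-\beta_0-\sigma^{-2}\av{x_k\varphi(\varepsilon_k)}_3$ is negligible.

The three segments of inputs and noises are i.i.d., so the same conclusion holds for the other two orderings. Finally,
\[
\frac13\sum_{l=1}^3\av{x_k\varphi(\varepsilon_k)}_l-\frac1n\sum_{k=1}^nx_k\varphi(\varepsilon_k)
\]
has mean zero and covariance $\sigma^2J^{-1}\big(\frac1{3m}-\frac1n\big)I_p=o(1/n)I_p$. It is therefore negligible, and \eqref{expansion} follows. If $J=\infty$, this also proves (i) and (ii). Assume from now on that $J<\infty$.

\textbf{2. Asymptotic normality.}
For a unit vector $a_n$, the variables $v_k\eq a_n^Tx_k$ are $p$-dependent, with $\E v_k^2=\sigma^2$ and $\E v_k^4\le C$. Thus $\Var(n^{-1}\sum_kv_k^2)\le Cp/n$, and $\PP(\max_kv_k^2>\eta n)\le C/(\eta^2n)$ for each $\eta>0$. So $n^{-1}\sum_kv_k^2\xrightarrow{p}\sigma^2$ and $\max_kv_k^2/n\xrightarrow{p}0$. The Lindeberg theorem, applied conditionally on the input, gives
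\[
n^{-1/2}\sum_kv_k\varphi(\varepsilon_k)\xrightarrow{d}\mathcal N(0,\sigma^2/J).
\]
Part (i) follows from \eqref{expansion} and the Cram\'er--Wold device.

\textbf{3. The squared error.}
With $\varphi_k\eq\varphi(\varepsilon_k)$,
\[
\frac1{np}\Big\|\sum_kx_k\varphi_k\Big\|^2=\frac1n\sum_k\frac{\|x_k\|^2}p\varphi_k^2+\frac2{np}\sum_{k<l}x_k^Tx_l\,\varphi_k\varphi_l .
\]
Since $\E\big|\|x_k\|^2/p-\sigma^2\big|\le Cp^{-1/2}$, the first term differs from $\sigma^2n^{-1}\sum_k\varphi_k^2$ by $o(1)$ in $L^1$. It thus tends to $\sigma^2/J$ in probability. For $k\ne l$ we have $\E(x_k^Tx_l)^2=p\sigma^4$, so the second term has second moment at most $2\sigma^4/(pJ^2)\to0$. Together with \eqref{expansion}, this proves (ii). \qed

\subsection*{A.2\quad Proof of Theorem \ref{thm2}}

We may assume $p\le n$, because setting the coefficients beyond lag $n$ to zero only shrinks the parameter set. We also reveal the inputs before time $1$ to the estimator.

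\textbf{1. A prior on $\Theta_p(R)$.}
Let $\pi_\tau$ be the density $\tau^{-1}\cos^2(\pi t/(2\tau))$ on $[-\tau,\tau]$. Its Fisher information is $\pi^2/\tau^2$. Draw $g_1^0$ from $\pi_\tau$ with $\tau\eq\frac12\sqrt{M/n}\le R/2$. If $p=1$, the prior is complete and we set $\mathcal S\eq\emptyset$.

If $p\ge2$, let $r\eq\lfloor p/2\rfloor$, $N\eq2r-1$ and $\omega_l\eq2\pi l/N$. Draw $\theta_1,\ldots,\theta_N$ from $\pi_{R/3}$, independently of each other and of $g_1^0$. With $\cas t\eq\cos t+\sin t$, put
\[
g^0_{r+1+\nu}\eq\Big(1-\frac{|\nu|}r\Big)\frac1N\sum_{l=1}^N\theta_l\cas(\nu\omega_l),\qquad|\nu|<r .
\]
This defines the lags $2,\ldots,2r$. If one lag remains, set it to zero and delete it from the model.

Let $\Phi_r$ be the Fej\'er kernel of Lemma \ref{lem:std}(iv). We have $\cas t=\frac{1-\ii}2e^{\ii t}+\frac{1+\ii}2e^{-\ii t}$ and $N^{-1}\sum_l\Phi_r(\omega\pm\omega_l)=1$. Therefore
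\[
|G_{\beta_0}(\omega)|\le\frac R2+\frac R{3\sqrt2\,N}\sum_{l=1}^N\big[\Phi_r(\omega-\omega_l)+\Phi_r(\omega+\omega_l)\big]=\frac R2+\frac{\sqrt2R}3<R .
\]
The Hartley matrix $N^{-1/2}[\cas(\nu\omega_l)]_{\nu,l}$ is orthogonal. Hence the information matrix $\Lambda$ of the prior of $\beta_0$ is diagonal, with entries
\[
\Lambda_1=\frac{4\pi^2n}M,\qquad\Lambda_{r+1+\nu}=\frac{9\pi^2N}{R^2(1-|\nu|/r)^2}.
\]
Let $\mathcal S\eq\{r+1+\nu:|\nu|\le r/2\}$ and $s\eq|\mathcal S|$. Then $(p-1)/2\le s\le n$, and $\Lambda_j\le36\pi^2n/R^2$ for $j\in\mathcal S$.

\textbf{2. A direction with reduced information.}
Let $X=[x_1,\ldots,x_n]^T$ have columns $X_j$. For $t>0$, put
\[
\rho_j\eq\frac{X_j^TX_1}{n\sigma^2},\qquad z\eq e_1-t\sum_{j\in\mathcal S}\rho_je_j .
\]
For $j\ge2$ we have $\E\rho_j^2=1/n$. The $k$-th entry of $n\sigma^2\sum_{j\in\mathcal S}\rho_jX_j$ is
\begin{equation}\label{triple}
\sum_{j\in\mathcal S}\sum_{l=1}^nu_{k-j}u_{l-j}u_{l-1}.
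\end{equation}
An index is repeated only if $l=k$ or $l=k-j+1$, and the three indices are never all equal. There are at most $2s$ such terms, each with $L^2$ norm $\sigma^3\sqrt{\kappa_u}$. Among the other terms, each set of three indices occurs at most six times, and different sets give orthogonal products. So \eqref{triple} has second moment at most $\sigma^6(2s\sqrt{\kappa_u}+\sqrt{6ns})^2\le20\sigma^6\kappa_uns$. It follows that
\[
\E\|Xz\|^2\le\sigma^2(n-2ts+20\kappa_ut^2s),\qquad\E\,z^T\Lambda z\le\frac{4\pi^2n}M+\frac{36\pi^2t^2s}{R^2}.
\]
The choice $t=2c_0$ gives
\begin{equation}\label{info}
\E\big[J\|Xz\|^2+z^T\Lambda z\big]\le\sigma^2J(n-2c_0s)+\frac{4\pi^2n}M .
\end{equation}

\textbf{3. The risk bound.}
Let $\bar g$ be the projection of $\check g$ onto $[-\tau,\tau]$. On the support of the prior, $n(\bar g-g_1^0)^2\le\min\{n(\check g-g_1^0)^2,M\}$. Apply Lemma \ref{lem:vt} conditionally on the input, noting that $z_1=1$. By the Jensen inequality, the Bayes risk $\E(\bar g-g_1^0)^2$ is at least the reciprocal of the right side of \eqref{info}. Since $2s\ge p-1$, the theorem follows. \qed

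\subsection*{A.3\quad Proof of Corollary \ref{cor1}}

Let $\vartheta\eq\limsup_n\min\{p,n\}/n$. Theorem \ref{thm2} gives $\mathcal V\ge[\sigma^2J(1-c_0\vartheta)]^{-1}$. If $\vartheta=0$, apply Theorem \ref{thm1}(i) along parameters and directions that come within $1/n$ of the supremum for the ceMLE. The loss is bounded and continuous, so for each $M$ the limiting risk is at most $1/(\sigma^2J)$. \qed

\apppart{B}{Lemmas used in the proofs of theorems}

Assumptions \ref{asp1}--\ref{asp2} are in force. Let $\mathcal I$ be one of the sets $\mathcal I_l$. Sums over $k$ and averages $\av{\cdot}$ run over $\mathcal I$, and sums over $s$ run over $\mathbb Z$. Fix a deterministic, finitely supported real sequence $d$ with $\|G_d\|_\infty\le\gamma$, where $\gamma\ge1$, and a unit vector $a\in\R^p$. Put
\[
w_k\eq\sum_jd_ju_{k-j},\qquad\xi_k\eq\varepsilon_k+w_k,\qquad v_k\eq a^Tx_k,
\]
and
\begin{equation}\label{anorm}
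\|d\|_a^2\eq\frac1{4\pi}\int_{-\pi}^\pi|G_d(\omega)|^2\bigg(1+\frac{\E|\sum_kv_ke^{-\ii k\omega}|^2}{m\sigma^2}\bigg)\dd\omega .
\end{equation}
This is the mean of $|G_d|^2$ under a probability measure that does not depend on $d$. By the Parseval identity,
\[
\|d\|\le\gamma,\qquad\|d\|_a\le\gamma,\qquad\|d\|^2\le2\|d\|_a^2,\qquad\|d\|_{e_j}=\|d\| .
\]
For real $c=(c_k)_{k\in\mathcal I}$ and any finitely supported $\alpha$, the Parseval identity and the Young inequality give
\begin{align}
\sum_s\Big(\sum_kd_{k-s}c_k\Big)^2&=\frac1{2\pi}\int_{-\pi}^\pi|G_d|^2|G_c|^2\,\dd\omega\le\gamma^2\|c\|^2,\label{parseval}\\
\sum_s\Big(\sum_k\alpha_{k-s}c_k\Big)^2&\le\Big(\sum_j|\alpha_j|\Big)^2\|c\|^2.\label{young}
\end{align}
Every linear form $W$ in the inputs satisfies $\|W\|_4\le C\|W\|_2$.

For a function $Y$ of the inputs and noises, let $Y^{[s]}$ be its value when $u_s$ is set to zero. It is independent of $u_s$. We bound variances by inserting $Y-Y^{[s]}$ into the Efron--Stein inequality, Lemma \ref{lem:std}(i). Related leave-one-out arguments for regression appear in \cite{ElKaroui2013,Lei2018}.

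\begin{lem}\label{lem:var1}
Let $j\in\mathbb Z$ satisfy $d_j=0$. Let $q(u,x)$ be twice continuously differentiable in $x$, with $|\partial_x^iq(u,x)|\le A(1+u^2)$ for $i=0,1,2$. Then
\[
\Var\av{q(u_{k-j},\xi_k)}\le CA^2\gamma^4/m .
\]
In particular, this applies to functions of $\xi_k$ alone, by taking $j$ outside the support of $d$.
\end{lem}

\begin{proof}
Write $q_k=q(u_{k-j},\xi_k)$, $\dot q_k=\partial_xq(u_{k-j},\xi_k)$ and $Y=\sum_kq_k$. The variable $Y-q_k$ does not involve $\varepsilon_k$, so the noises contribute at most $\sum_k\E q_k^2\le CA^2m$ to the Efron--Stein bound.

Now fix $s$. The summand with $k=s+j$, if present, changes by at most $2A(1+u_s^2)$ when $u_s$ is set to zero. For the other $k$, the inputs $u_{k-j}$ and $u_s$ are independent, and Taylor's formula gives
\[
\|q_k-q_k^{[s]}-u_sd_{k-s}\dot q_k^{[s]}\|_2\le CAd_{k-s}^2,\qquad\|\dot q_k-\dot q_k^{[s]}\|_2\le CA|d_{k-s}| .
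\]
Using $d_j=0$ and the independence of $u_s$ from the $\dot q_k^{[s]}$, we obtain
\[
\|Y-Y^{[s]}\|_2\le CA\one_{\{s+j\in\mathcal I\}}+\sigma\Big\|\sum_kd_{k-s}\dot q_k\Big\|_2+CA\sum_kd_{k-s}^2 .
\]
By \eqref{parseval} and \eqref{young}, the squares sum over $s$ to at most $CA^2m(1+\gamma^2+\|d\|^4)$.
\end{proof}

The next lemma is the key estimate. Its bound is small as soon as $\|d\|_a$ is small, even if the gain of $d$ is not.

\begin{lem}\label{lem:var2}
Let $\phi$ be twice continuously differentiable with $|\phi'|,|\phi''|\le A$, and put
\[
\zeta_k\eq\phi(\xi_k)-\phi(\varepsilon_k)-\E[\phi(\xi_k)-\phi(\varepsilon_k)].
\]
Then $\Var\av{v_k\zeta_k}\le CA^2\gamma^2\|d\|_a^2/m$.
\end{lem}

\begin{proof}
We study $Y\eq\sum_kW_k\zeta_k$ for two kinds of weights: deterministic $W_k$, and $W_k=v_k$. Define
\[
Q(W)\eq\frac1{2\pi}\int_{-\pi}^\pi|G_d(\omega)|^2\Big(\sum_k\E W_k^2+\E\Big|\sum_kW_ke^{-\ii k\omega}\Big|^2\Big)\dd\omega .
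\]
Then $Q(W)\ge\|d\|^2\sum_k\E W_k^2$ and $Q(v)=2m\sigma^2\|d\|_a^2$. It suffices to prove
\begin{equation}\label{goal}
\Var Y\le CA^2\gamma^2Q(W).
\end{equation}
Set $\alpha_s\eq0$ for deterministic weights and $\alpha_s\eq\sum_k|a_{k-s}d_{k-s}|$ for $W=v$. In the latter case, \eqref{young} gives $\sum_s\alpha_s^2\le m\|d\|^2$. So $\sum_s\alpha_s^2\le CQ(W)$ in both cases.

Since $\|\zeta_k\|_4\le2A\|w_k\|_4\le CA\|d\|$, the noises contribute at most $\sum_k\E W_k^2\zeta_k^2\le CA^2Q(W)$ to the Efron--Stein bound. For the inputs, write
\begin{equation}\label{split}
Y-Y^{[s]}=B_s+\sum_k(W_k-W_k^{[s]})\zeta_k,\qquad B_s\eq\sum_kW_k^{[s]}(\zeta_k-\zeta_k^{[s]}).
\end{equation}

\emph{The terms $B_s$.} Taylor's formula at $\xi_k^{[s]}$ and the bound $\|W_k^{[s]}\|_2\le\|W_k\|_2$ give
\[
\|B_s\|_2\le\sigma\Big\|\sum_kd_{k-s}W_k^{[s]}\phi'(\xi_k^{[s]})\Big\|_2+CA\sum_kd_{k-s}^2\|W_k\|_2 .
\]
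Also $|W_k\phi'(\xi_k)-W_k^{[s]}\phi'(\xi_k^{[s]})|\le A|W_k-W_k^{[s]}|+A|W_k^{[s]}d_{k-s}u_s|$. Hence
\[
\|B_s\|_2\le\sigma\Big\|\sum_kd_{k-s}W_k\phi'(\xi_k)\Big\|_2+CA\sum_kd_{k-s}^2\|W_k\|_2+CA\alpha_s .
\]
By \eqref{young} and $\|d\|\le\gamma$, the squares of the last two terms sum to at most $CA^2\gamma^2Q(W)$.

In the first term, split $\phi'(\xi_k)$ into $\phi'(\varepsilon_k)$ and a remainder bounded by $A|w_k|$. By the inequality in \eqref{parseval}, the remainder contributes at most
\[
C\gamma^2A^2\sum_k\E W_k^2w_k^2\le CA^2\gamma^2Q(W)
\]
to the sum of squares. The $\phi'(\varepsilon_k)$ are i.i.d.\ and independent of the weights. Separating their mean gives
\[
\E\Big|\sum_kW_k\phi'(\varepsilon_k)e^{-\ii k\omega}\Big|^2\le A^2\,\E\Big|\sum_kW_ke^{-\ii k\omega}\Big|^2+A^2\sum_k\E W_k^2 .
\]
By the equality in \eqref{parseval}, this part contributes at most $CA^2Q(W)$. We conclude that $\sum_s\E B_s^2\le CA^2\gamma^2Q(W)$.

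\emph{Deterministic weights.} The second term of \eqref{split} vanishes, so \eqref{goal} holds. In this case also $\E Y=0$.

\emph{The weights $v_k$.} The second term of \eqref{split} is $u_s\sum_ka_{k-s}\zeta_k$. Replace $\zeta_k$ by $\zeta_k^{[s]}$, use independence, and replace it back. Since $|\zeta_k-\zeta_k^{[s]}|\le A|d_{k-s}u_s|$, this yields
\[
\Big\|u_s\sum_ka_{k-s}\zeta_k\Big\|_2\le\sigma\Big\|\sum_ka_{k-s}\zeta_k\Big\|_2+CA\alpha_s .
\]
By the deterministic case, $\|\sum_ka_{k-s}\zeta_k\|_2^2\le CA^2\gamma^2Q\big((a_{k-s})_k\big)$. As $v_k=\sum_sa_{k-s}u_s$, we have $\sigma^2\sum_sQ\big((a_{k-s})_k\big)=Q(v)$. Summing over $s$ proves \eqref{goal}.
\end{proof}

\begin{lem}\label{lem:corr}
Let $\phi$ be as in Lemma \ref{lem:var2}, with $|\phi|\le A_0$ in addition, and let $\phi^c\eq\phi-\int\phi\,\dd F$. Define
\[
T\eq\av{x_k\phi(\xi_k)}-\av{x_k}\av{\phi(\xi_k)},\qquad\mu\eq\E[x_k\phi(\xi_k)],\qquad Z\eq\av{x_k\phi^c(\varepsilon_k)} .
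\]
For $\eta>0$, let $\mathcal A$ be the event $|\av{\phi(\xi_k)}-\E\phi(\xi_k)|\le\eta/\sqrt p$. Then
\[
1-\PP(\mathcal A)\le\frac{C(A_0+A)^2\gamma^4p}{m\eta^2},\qquad\|\one_{\mathcal A}\,a^T(T-\mu-Z)\|_2\le\frac{C(A\gamma\|d\|_a+\eta)}{\sqrt m},
\]
and $\|a^TZ\|_2\le\sigma A_0/\sqrt m$.
\end{lem}

\begin{proof}
The first bound follows from Lemma \ref{lem:var1} and the Chebyshev inequality. For the second, write
\[
a^T(T-Z)=\av{v_k\zeta_k}-\av{v_k}\big(\av{\phi(\xi_k)}-\E\phi(\xi_k)\big).
\]
Here $\E v_k\zeta_k=a^T\mu$ and $\|\av{v_k}\|_2\le\sum_j|a_j|\sigma/\sqrt m\le\sigma\sqrt{p/m}$, so Lemma \ref{lem:var2} gives the claim. The last bound holds because the summands of $a^TZ$ are orthogonal.
\end{proof}

\begin{lem}\label{lem:max}
Let Assumption \ref{asp3} hold and take $\mathcal I=\mathcal I_3$. In \eqref{cemle}, let $b$ and $\widehat\ell$ be deterministic, and put $d=\beta_0-b$ and $\psi=-\widehat\ell\,'$. Suppose that $\psi$ is smooth and
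\[
\|G_d\|_\infty\le\frac4h,\qquad\|d\|_a\le\delta^{3/4},\qquad\max_{0\le i\le3}\|\psi^{(i)}\|_\infty\le\frac C{h^4},\qquad\lambda\eq\E\psi'(\xi_k)\ge\frac{\min\{J,1\}}2 .
\]
Then there is an event $\mathcal E$, with $\PP(\mathcal E)\to1$ uniformly under these hypotheses, on which every $\widehat L_j$ is strictly concave on its search interval. Moreover, the vector $\Delta\eq\widehat g-\beta_0-(\sigma^2\lambda)^{-1}\av{x_k\psi^c(\varepsilon_k)}$ satisfies
\[
\E\one_{\mathcal E}|a^T\Delta|\lesssim\delta^{3/4}n^{-1/2},\qquad\E\one_{\mathcal E}\|\Delta\|^2\lesssim\delta p/n .
\]
\end{lem}

\begin{proof}
Here $\widehat\varepsilon_k=\xi_k$ and $\|d\|\le\sqrt2\,\delta^{3/4}$. Put $c\eq\sigma^2\lambda$, which is bounded away from zero. Put also $\xi_{kj}\eq\xi_k-d_ju_{k-j}$, which is independent of $u_{k-j}$. Setting $d_j$ to zero leaves a sequence of gain at most $8/h$, so Lemma \ref{lem:var1} applies to functions of $(u_{k-j},\xi_{kj})$.

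Take $T,\mu,Z,\mathcal A$ from Lemma \ref{lem:corr} with $\phi=\psi$ and $\eta=\delta$. Let $\mathcal E'$ be the intersection of $\mathcal A$ with the event
\[
\frac1m\sum_{s=2n_0+1}^{3n_0}|u_s|^3\le2\E|u_1|^3 .
\]
We have $1-\PP(\mathcal A)\lesssim\delta^2$ and $n_0/m\to1$, so $\PP(\mathcal E')\to1$ by the law of large numbers. On $\mathcal E'$, the averages $\av{|u_{k-j}|^i}$ and $\av{|\widetilde u_{kj}|^i}$ are at most $C$ for $i=1,2,3$ and all $j=1,\ldots,p$.

\emph{The gradient.} Define
\[
S_j\eq\widehat L_j'(g_j^0)=\av{\widetilde u_{kj}\psi(\xi_{kj}+d_j\bar u_j)} .
\]
Since $T_j=\av{\widetilde u_{kj}\psi(\xi_k)}$, we have $S_j=T_j-D_j+r_j$, where
\begin{align*}
D_j&\eq\av{u_{k-j}[\psi(\xi_k)-\psi(\xi_{kj})]},\\
r_j&\eq\bar u_j\av{\psi(\xi_k)-\psi(\xi_{kj})}+\av{\widetilde u_{kj}[\psi(\xi_{kj}+d_j\bar u_j)-\psi(\xi_{kj})]} .
\end{align*}
By independence, $\E[u_{k-j}\psi(\xi_{kj})]=0$, and so $\E D_j=\mu_j$ exactly. Lemma \ref{lem:var1} with $q(u,x)=u[\psi(x+d_ju)-\psi(x)]$ gives $\|D_j-\mu_j\|_2\lesssim|d_j|n^{-1/2}$. On $\mathcal E'$ we have $|r_j|\lesssim|d_j\bar u_j|$, so $\|\one_{\mathcal E'}r_j\|_2\lesssim|d_j|n^{-1/2}$.

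Now $S-Z=(T-\mu-Z)-(D-\mu)+r$ and $\sum_j|a_jd_j|\le\|d\|$. Lemma \ref{lem:corr}, used with $a$ and with each $e_j$, yields
\begin{equation}\label{grad}
\|\one_{\mathcal E'}a^T(S-Z)\|_2\lesssim\frac{\delta^{3/4}}{\sqrt n},\qquad\|\one_{\mathcal E'}(S_j-Z_j)\|_2\lesssim\frac{\delta^{3/4}}{\sqrt n},\qquad\|\one_{\mathcal E'}S_j\|_2\lesssim\frac1{\sqrt n}.
\end{equation}

\emph{The curvature.} We have
\[
H_j(t)\eq-\widehat L_j''(t)=\big\langle\widetilde u_{kj}^2\,\psi'\big(\xi_{kj}+d_j\bar u_j-(t-g_j^0)\widetilde u_{kj}\big)\big\rangle .
\]
Let $U_j\eq\av{u_{k-j}^2\psi'(\xi_{kj})}$ and $V_j\eq|U_j-c|+|\bar u_j|$. Then $\E U_j=\sigma^2\E\psi'(\xi_{kj})$, so $|\E U_j-c|\lesssim|d_j|$. Lemma \ref{lem:var1} with $q(u,x)=u^2\psi'(x)$ gives $\Var U_j\lesssim1/n$. On $\mathcal E'$, the mean value theorem gives $|H_j(t)-U_j|\lesssim|\bar u_j|+|t-g_j^0|$. Therefore
\begin{equation}\label{curv}
\|V_j\|_2\lesssim n^{-1/2}+|d_j|,\qquad|H_j(t)-c|\lesssim V_j+|t-g_j^0|\quad\text{on }\mathcal E'.
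\end{equation}

\emph{The maximizers.} Let $\mathcal E\eq\mathcal E'\cap\{\max_jV_j\le\sqrt\delta,\ \max_j|S_j|\le\delta\}$. By \eqref{grad}, \eqref{curv} and a union bound,
\[
\PP(\mathcal E'\setminus\mathcal E)\lesssim\frac{p/n+\|d\|^2}\delta+\frac{p/n}{\delta^2}\lesssim\sqrt\delta .
\]
For large $n$ we have $|d_j|\le\sqrt\delta/2$. The $j$-th search interval then contains all points within $\sqrt\delta/2$ of $g_j^0$, and lies within $2\sqrt\delta$ of $g_j^0$. On $\mathcal E$, \eqref{curv} gives $H_j\ge c/2$ throughout this interval, which proves strict concavity.

Since $2|S_j|/c<\sqrt\delta/2$ for large $n$, the derivative $\widehat L_j'$ has a zero within $2|S_j|/c$ of $g_j^0$, and this zero is $\widehat g_j$. Thus $\widehat g_j-g_j^0=S_j/H_j(t_j)$ for some $t_j$ with $|t_j-g_j^0|\le2|S_j|/c$. By \eqref{curv}, the remainder $\Delta_j'\eq\widehat g_j-g_j^0-S_j/c$ satisfies
\[
|\Delta_j'|\lesssim|S_j|(V_j+|S_j|)\le2\sqrt\delta\,|S_j|\quad\text{on }\mathcal E .
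\]
The Cauchy--Schwarz inequality now gives
\[
\E\one_{\mathcal E}|a^T\Delta'|\lesssim\frac1{\sqrt n}\sum_j|a_j|\big(n^{-1/2}+|d_j|\big)\le\frac{\delta^2+\|d\|}{\sqrt n},\qquad\E\one_{\mathcal E}\|\Delta'\|^2\lesssim\frac{\delta p}n .
\]
Since $\Delta=\Delta'+(S-Z)/c$, the lemma follows from \eqref{grad}.
\end{proof}

\apppart{C}{Convergence of the initial estimator and the estimated score}

Assumptions \ref{asp1}--\ref{asp4} are in force, and $d\eq\beta_0-b$ is now random.

\begin{lem}\label{lem:pilot}
We always have $\|G_d\|_\infty\le4/h$. There are events $\mathcal E_1$, determined by the first segment, such that $\PP(\mathcal E_1)\to1$ and
\[
\sup_\omega\E\one_{\mathcal E_1}|G_d(\omega)|^2\lesssim\delta^2 .
\]
Consequently $\E\one_{\mathcal E_1}\|d\|^2\lesssim\delta^2$, and $\E\one_{\mathcal E_1}\|d\|_a^2\lesssim\delta^2$ for every deterministic unit vector $a$.
\end{lem}

\begin{proof}
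We have $|\chi|\le1/\delta$, $0<\chi'\le1$, $|\chi''|\le\delta$ and $|\chi'''|\le2$. Apply Lemma \ref{lem:corr} on $\mathcal I_1$, with $\beta_0$ in the role of the deterministic sequence, and with $\gamma=1/h$, $\phi=\chi$ and $\eta=1$. Then $\xi_k=y_k$, and $T_j$ is the numerator of \eqref{pilot}. We obtain $1-\PP(\mathcal A)\lesssim\delta^2$ and $\|\one_{\mathcal A}a^T(T-\mu)\|_2\lesssim\delta^{-1}n^{-1/2}$ for every unit $a$. The vectors $(\cos j\omega)_{j=1}^p$ and $(\sin j\omega)_{j=1}^p$ have norm at most $\sqrt p$, so
\begin{equation}\label{p1}
\sup_\omega\big\|\one_{\mathcal A}\big(G_T(\omega)-G_\mu(\omega)\big)\big\|_2\lesssim\delta^{-1}\sqrt{p/n}=\delta .
\end{equation}

Put $c_1\eq\sigma^2\E\chi'(y_k)$. Expand $\chi(y_k)$ and $\chi'(y_k)$ at $y_k-g_j^0u_{k-j}$, which is independent of $u_{k-j}$. This gives $|\mu_j-c_1g_j^0|\le C\delta(g_j^0)^2$, and hence
\begin{equation}\label{p2}
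\|G_\mu-c_1G_{\beta_0}\|_\infty\le C\delta\|\beta_0\|^2\lesssim\delta .
\end{equation}

Since $\|\delta x_k^T\beta_0\|_2\le\sigma\delta/h\to0$, we have $\delta y_k\xrightarrow{p}0$. As $\chi'(y_k)=1-\tanh^2(\delta y_k)$, it follows that $c_1\to\sigma^2$. Let $\widehat c_1$ be the denominator of \eqref{pilot}. Then
\[
|\widehat c_1-c_1|\le|\av{u_k^2}_1-\sigma^2|+\sigma^2|\av{\chi'(y_k)}_1-\E\chi'(y_k)|,
\]
so Lemma \ref{lem:var1} gives $\|\widehat c_1-c_1\|_2\lesssim n^{-1/2}\le\delta^2$. The event $\mathcal E_1\eq\mathcal A\cap\{|\widehat c_1-c_1|\le\delta\}$ therefore has probability tending to one, and $\widehat c_1\ge\sigma^2/2$ on it for large $n$. From the identity
\[
\widehat c_1(G_{\widetilde g}-G_{\beta_0})=(G_T-G_\mu)+(G_\mu-c_1G_{\beta_0})+(c_1-\widehat c_1)G_{\beta_0}
\]
and from \eqref{p1}--\eqref{p2}, we get
\begin{equation}\label{p3}
\sup_\omega\big\|\one_{\mathcal E_1}\big(G_{\widetilde g}(\omega)-G_{\beta_0}(\omega)\big)\big\|_2\lesssim\delta .
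\end{equation}

The map $\Pi(z)\eq z/\max\{1,h|z|\}$ is the projection onto the disc of radius $1/h$. It is $1$-Lipschitz, and it fixes $G_{\beta_0}(\omega)$ by Assumption \ref{asp4}. Let $\Psi_p$ be the kernel of Lemma \ref{lem:std}(iv), with convolution normalized by $1/(2\pi)$. Then $G_b=\Psi_p*\Pi(G_{\widetilde g})$ and $G_{\beta_0}=\Psi_p*G_{\beta_0}$. Hence $\|G_b\|_\infty\le3/h$, which gives the first claim. Moreover,
\[
|G_d|\le|\Psi_p|*|G_{\widetilde g}-G_{\beta_0}| ,
\]
so the second claim follows from \eqref{p3} and the Minkowski inequality. Integrating over $\omega$ gives the last two.
\end{proof}

\begin{lem}\label{lem:score}
We have $\|\widehat\psi^{(i)}\|_\infty\le Ch^{-1-i}$ for $0\le i\le3$. With $\lambda$ and $\widehat\psi^c$ as in Section A.1, both $\lambda$ and $\widehat J$ tend in probability to $J\in(0,\infty]$, and
\[
\int(\widehat\psi^c/\lambda-\varphi)^2\,\dd F\xrightarrow{p}0 .
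\]
\end{lem}

\begin{proof}
Let $f_h(t)\eq\int K_h(t-x)\,\dd F(x)$, and define
\[
\widehat s\eq-\frac{\widehat f_h'}{\widehat f_h+h},\qquad s_h\eq-\frac{f_h'}{f_h+h},\qquad\psi_h\eq K_h*s_h,\qquad J_h\eq\int\frac{(f_h')^2}{f_h+h}\,\dd t .
\]
Since $|K'|\le K$, we have $|\widehat s|,|s_h|\le1/h$. The derivative bounds follow from $\widehat\psi=K_h*\widehat s$.

\emph{The deterministic score.} The evenness of $K$ and the Jensen inequality give
\begin{equation}\label{stone}
\int\psi_h'\,\dd F=-\int s_hf_h'\,\dd t=J_h,\qquad\int\psi_h^2\,\dd F\le\int s_h^2f_h\,\dd t\le J_h .
\end{equation}
For continuously differentiable $\phi$ with compact support, completing the square and integrating by parts give
\[
J_h\ge2\int\phi'f_h\,\dd t-\int\phi^2(f_h+h)\,\dd t\ \longrightarrow\ 2\int\phi'\,\dd F-\int\phi^2\,\dd F .
\]
Optimizing over $\phi$ and its scalar multiples, Lemma \ref{lem:std}(ii) yields $\liminf J_h\ge J$.

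If $J<\infty$, let $\psi_o\eq J\varphi=-f_o'/f_o$. For smooth $\psi$ with $\psi$ and $\psi'$ bounded, integration by parts gives
\begin{equation}\label{match}
\int(\psi-\psi_o)^2\,\dd F=\int\psi^2\,\dd F-2\int\psi'\,\dd F+J .
\end{equation}
With $\psi=\psi_h$ and \eqref{stone}, this shows that $J_h\le J$. Thus $J_h\to J$, whether $J$ is finite or not.

\emph{The estimation error.} Let $F_m$ be the empirical distribution function of $\{\varepsilon_k\}_{k\in\mathcal I_2}$. For $i=0,1$, the mean value theorem and integration by parts give
\[
\|\widehat f_h^{(i)}-f_h^{(i)}\|_\infty\le Ch^{-2-i}\av{|\widehat\varepsilon_k-\varepsilon_k|}_2+Ch^{-1-i}\|F_m-F\|_\infty .
\]
Given the first segment, $\av{|\widehat\varepsilon_k-\varepsilon_k|}_2$ has mean at most $\sigma\|d\|$. Also
\[
|\widehat s-s_h|\le h^{-1}|\widehat f_h'-f_h'|+h^{-2}|\widehat f_h-f_h| .
\]
Lemmas \ref{lem:pilot} and \ref{lem:std}(iii) therefore give $\E\one_{\mathcal E_1}\|\widehat s-s_h\|_\infty\lesssim\delta$. The same bound follows for $\widehat\psi-\psi_h$ and for its derivative. By \eqref{stone},
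\begin{equation}\label{hatstone}
\int\widehat\psi'\,\dd F=J_h+o_p(1),\qquad\int\widehat\psi^2\,\dd F\le J_h+o_p(1).
\end{equation}
Next, $|\lambda-\int\widehat\psi'\,\dd F|\le\sigma\|\widehat\psi''\|_\infty\|d\|=o_p(1)$. Hence $\lambda=J_h+o_p(1)\xrightarrow{p}J$. Lemma \ref{lem:var1} gives $\E[(\widehat J-\lambda)^2\mid\mathcal F]\lesssim1/n$, so $\widehat J\xrightarrow{p}J$ as well.

If $J<\infty$, then \eqref{match} and \eqref{hatstone} give
\[
\int(\widehat\psi-\psi_o)^2\,\dd F\le J-J_h+o_p(1)=o_p(1).
\]
Centering $\widehat\psi$ does not increase this integral, because $\int\psi_o\,\dd F=0$. The last claim follows from $\lambda\xrightarrow{p}J$. If $J=\infty$, then $\varphi=0$ and
\[
\int(\widehat\psi^c/\lambda)^2\,\dd F\le\frac{J_h+o_p(1)}{(J_h+o_p(1))^2}\xrightarrow{p}0 . \qedhere
\]
\end{proof}

\apppart{D}{Auxiliary lemmas}

\begin{lem}\label{lem:std}
The following facts are standard.
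\begin{enumerate}[(i)]
\item \emph{(Efron--Stein inequality \cite[Theorem 3.1]{Boucheron2013}.)} Let $Y$ be a square-integrable function of finitely many independent variables. For each $i$, let $Y_i$ be a square-integrable function of all of them except the $i$-th. Then $\Var Y\le\sum_i\E(Y-Y_i)^2$.
\item \emph{(\cite[Section 4.4]{Huber1981}.)} For every $F$, the information $J$ is the supremum of $(\int\phi'\,\dd F)^2/\int\phi^2\,\dd F$ over continuously differentiable, compactly supported $\phi$ with $\int\phi^2\,\dd F>0$.
\item \emph{(Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart1990}.)} The empirical distribution function of $m$ i.i.d.\ samples from any $F$ satisfies $\PP(\|F_m-F\|_\infty>t)\le2e^{-2mt^2}$. Hence $\E\|F_m-F\|_\infty\le Cm^{-1/2}$.
\item \emph{(\cite[Chapter III]{Zygmund2002}.)} The Fej\'er kernel $\Phi_r(\omega)\eq\sum_{|j|<r}(1-|j|/r)e^{\ii j\omega}$ is nonnegative. Hence the de la Vall\'ee Poussin kernel $\Psi_p\eq2\Phi_{2p}-\Phi_p$ satisfies $\frac1{2\pi}\int_{-\pi}^\pi|\Psi_p|\,\dd\omega\le3$. Its Fourier coefficients are $\min\{1,2-|j|/p\}$ for $|j|<2p$ and zero otherwise.
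\end{enumerate}
\end{lem}

The last lemma is the van Trees inequality \cite{Gill1995} in the form that we use.

\begin{lem}\label{lem:vt}
Let $y=X\beta+\varepsilon$, where $X$ is fixed and the entries of $\varepsilon$ are i.i.d.\ with $J<\infty$. Let $\beta$ be independent of $\varepsilon$, with a continuously differentiable, compactly supported density $\varpi$ whose information matrix $\Lambda$ is finite. Then every bounded estimator $\bar g(y)$ and every vector $z$ satisfy
\[
z_1^2\le\E(\bar g-\beta_1)^2\cdot\big(J\|Xz\|^2+z^T\Lambda z\big).
\]
\end{lem}

\begin{proof}
The derivative of the joint log-density with respect to $\beta$ in the direction $z$ is
\[
S=z^T\nabla\log\varpi(\beta)-\sum_k(Xz)_k\frac{f_o'(\varepsilon_k)}{f_o(\varepsilon_k)} .
\]
Its terms are independent and centered, so $\E S^2=J\|Xz\|^2+z^T\Lambda z$. Integration by parts in $\beta$ gives $\E[(\bar g-\beta_1)S]=z_1$. The Cauchy--Schwarz inequality completes the proof.
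\end{proof}

\end{document}
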